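\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\newpar}{\vspace{0.3cm}\noindent}

\begin{document}
\title{How deep can coaction hide?\\ A cube-root law for mechanistic interaction among independent monotone causes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Summary}\end{center}

\noindent{\small Tests for mechanistic interaction give sufficient conditions only, because averaging over an unobserved context can conceal the interaction. We ask how many causes must be observed before concealment becomes impossible. Suppose that a binary outcome is a deterministic, non-decreasing function of $n$ independent causes, ordered categorical or continuous, and that it differs with probability more than $\varepsilon$ from every disjunction of single causes. We prove that some set of at most $C(\varepsilon)n^{1/3}$ causes then shows a risk contrast that establishes mechanistic interaction within that set. The exponent is optimal. There are mechanisms in which every case needs almost half of the causes, and yet no valid test can establish interaction within any set of $cn^{1/3}/\log n$ causes from data on that set. The usual two-factor test of superadditivity can be much weaker, and may need half of all the causes to be observed. For categorical causes and an outcome of small prevalence $\mu$, however, any mechanism other than a disjunction shows superadditivity among about $n/\log(1/\mu)$ causes. All the results concern population distributions, and the revealing causes cannot in general be nominated in advance.}

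\section{Introduction}

Consider a binary outcome $Y$ and a complete list $X_1,\dots,X_n$ of its causes, so that
\begin{equation}\label{eq:f}
Y=f(X_1,\dots,X_n)
\end{equation}
for some unknown function $f$. Berzuini and Dawid \cite{BD13} call an assumption of this kind \emph{deep determinism}. They single out two causes $A$ and $B$, and divide the others, the \emph{context}, into an observed part and an unobserved part. Under suitable conditions, an excess of risk in a stratum of the observed part shows that $A$ and $B$ \emph{coact}: in some context, one of them can prevent the other from producing the outcome.

The converse fails. Contexts in which $Y=A\wedge B$ contribute positively to the interaction contrast, contexts in which $Y=A\vee B$ contribute negatively, and the two may cancel \cite{GP88}. If the context is an arbitrary mathematical device, little more can be said. But \cite{BD13} insists that the context consists of real variables which could be measured, like the switches of an electrical circuit. Once all of them are measured, nothing can cancel. This raises a quantitative question. \emph{How many of the causes must be observed before coaction among them is bound to show itself?}

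We answer this question, up to a logarithmic factor, when the causes are independent and act monotonically. Call $f$ a \emph{disjunction} if the outcome occurs just when some single cause passes its own threshold. There are three results.

\begin{enumerate}
\item If $f$ differs with probability more than $\varepsilon$ from every disjunction, then coaction can be established among some $C(\varepsilon)n^{1/3}$ of the causes, from their joint distribution with $Y$ (Theorem~\ref{th:upper}). The causes may have any distributions, and the outcome any prevalence.
\item There are mechanisms, far from every disjunction, for which this is impossible with $cn^{1/3}/\log n$ causes (Theorem~\ref{th:lower}). The limiting prevalence can be prescribed, and $c$ depends only on it.
\item For categorical causes, the two-factor test of superadditivity has an exact converse. If $f$ is not a disjunction, some pair is superadditive in a stratum, and at most $3+(1+o(1))\,n/\log(1/\mu)$ causes are involved, where the prevalence $\mu$ tends to zero (Theorem~\ref{th:pair}).
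\end{enumerate}

Sections~\ref{sec:core} and \ref{sec:test} give the assumptions and the tests. The three theorems are proved in Sections~\ref{sec:upper}--\ref{sec:pair}. Section~\ref{sec:ex} gives examples that mark their limits, and Section~\ref{sec:prev} relates them to earlier work.

\section{Coaction and the core conditions}\label{sec:core}

Each cause is real valued. It may be ordered categorical, with finitely many levels of positive probability, or continuous. We write $\mu=P(Y=1)$. Logarithms are natural.

\begin{definition}{\bf (Core conditions)}\label{def:core}
\begin{enumerate}
\item Equation~\eqref{eq:f} holds for a measurable function $f$.
\item The function $f$ is non-decreasing in each argument.
\item The causes $X_1,\dots,X_n$ are independent.
\end{enumerate}
\end{definition}

These conditions are assumed from now on. They ask of every cause the monotonicity and independence that \cite{BD13} asks of $A$ and $B$. In this respect they are stronger than the assumptions of that paper, where the context has no internal structure.

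\begin{definition}{\bf (Coaction)}
Two causes \emph{coact} if there are values $a<a'$ of the first, $b<b'$ of the second, and $v$ of the remaining causes, such that
\[
f(a',b',v)=1,\qquad f(a,b',v)=f(a',b,v)=0 .
\]
\end{definition}

This is the strong coaction of \cite{BD13}, with each factor restricted to two levels. It is also the deterministic case of the definition in \cite{BD16}.

\begin{definition}{\bf (Disjunction)}
A binary function $h$ is a \emph{disjunction} if there are upper intervals $U_1,\dots,U_n$, each possibly empty or the whole line, such that $h(x)=1$ just when $x_i\in U_i$ for some $i$.
\end{definition}

No two causes coact in a disjunction. For categorical causes the converse holds too. Indeed, a minimal point of $\{f=1\}$ with two coordinates above their lowest levels exhibits coaction.

\newpar{\bf Example (Electrical):} Let the causes be the states of $n$ independent switches in a network, and let $Y$ record whether two terminals are connected. The core conditions hold for every wiring. The mechanism is a disjunction just when no minimal connecting set contains two or more switches.

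\section{Testing coaction}\label{sec:test}

A \emph{band} of a cause is an interval of its values that has positive probability.

\begin{definition}{\bf (Contrast)}
Choose a non-empty set $F$ of causes, the \emph{factors}. For each factor choose two disjoint bands, a lower one labelled $0$ and an upper one labelled $1$. Choose a set $C$ of other causes, possibly empty, and one band for each of them; these bands define a \emph{stratum}. For $s\in\{0,1\}^F$, let $R_s$ be the probability of $Y=1$ in the stratum, given that the factors lie in the bands labelled by $s$. The \emph{contrast} is
\[
\Delta=\sum_{s\in\{0,1\}^F}(-1)^{|s|}R_s ,
\]
where $|s|$ is the number of ones in $s$. Its \emph{size} is $|F|+|C|$.
\end{definition}

With one factor, $\Delta\le0$ by monotonicity. With two factors,
\[
\Delta=R_{11}-R_{10}-R_{01}+R_{00},
\]
and $\Delta>0$ is \emph{superadditivity}. It is implied by the condition $R_{11}-R_{10}-R_{01}>0$ of \cite{BD13}. The next proposition shows that contrasts give valid tests, and that on categorical data they miss nothing when the context is unrestricted.

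\begin{proposition}\label{pr:test}
(a) If a contrast is positive, then two of its factors coact.

(b) Group each cause $i$ of a set $J$ into consecutive bands, numbered $0,\dots,N_i$. Suppose that no contrast involving only causes in $J$ is positive. Then
\begin{equation}\label{eq:mix}
P(Y=0\mid\text{bands }x)=\sum_t c_t\prod_{i\in J}\one\{x_i\le t_i\},\qquad c_t\ge0,\quad \sum_tc_t\le1,
\end{equation}
where $t$ runs over all vectors of band numbers. Thus the risks are those of a population in which every context has a disjunctive mechanism.
\end{proposition}

\begin{proof}
(a) For each factor, draw one value from each of its two bands. Draw the other causes from their distribution in the stratum. By independence, $\Delta$ is the expectation of $\sum_s(-1)^{|s|}f^*(s)$, where $f^*(s)$ is the value of $f$ at the draws selected by $s$. So this sum is positive for some draws. When $f^*$ is a disjunction the sum is $0$ or $-1$. Hence some $f^*$ is not a disjunction, and two factors coact.

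(b) By M\"obius inversion, the identity in \eqref{eq:mix} holds for unique real $c_t$. If $t_i=N_i$ for all $i$, then $c_t$ is a probability. Otherwise $c_t=-\Delta$ for the following contrast: each $i$ with $t_i<N_i$ is a factor, with bands $t_i$ and $t_i+1$, and the other members of $J$ are held in their top bands. So $c_t\ge0$. Setting $x=0$ gives $\sum c_t\le1$. The remaining mass goes to a context in which $Y=1$ always.
\end{proof}

\section{The cube-root bound}\label{sec:upper}

\begin{theorem}\label{th:upper}
Assume the core conditions, and let $0<\varepsilon<1$. Suppose that $P\{Y\ne h(X)\}>\varepsilon$ for every disjunction $h$. Then some contrast of size at most
\begin{equation}\label{eq:m}
m=\lceil 8kn^{1/3}\rceil+12k^{25},\qquad k=\lceil(7/\varepsilon)^4\rceil,
\end{equation}
is positive. In particular, size $C(\varepsilon)n^{1/3}$ suffices, where $C(\varepsilon)$ depends only on $\varepsilon$.
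\end{theorem}

The exponent arises as follows. If no contrast of size at most $m$ is positive, an orthogonal expansion of $1-Y$ has non-negative coefficients up to order $m$. Because $Y$ is bounded and monotone, this forces most of its variance onto orders $O(\sqrt{n/m})$. Once $m^3$ is large compared with $n$, these orders lie well inside the range where the signs are known. A second use of boundedness then shows that weak causes carry almost no variance, and what remains is nearly a disjunction.

\subsection{Reduction to switches}

For the rest of this section, let $k$ and $m$ be as in \eqref{eq:m}, and suppose that no contrast of size at most $m$ is positive. We shall construct a disjunction within $\varepsilon$ of $f$.

Group each cause into finitely many bands, and let $g$ be the probability of $Y=0$ given the bands of all $n$ causes. By determinism and martingale convergence, we may take the bands so fine that
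\begin{equation}\label{eq:det}
\E g^2\ge\alpha-k^{-1/2},\qquad\text{where }\alpha=\E g=1-\mu .
\end{equation}
In this section $X_i$ now denotes the band number, in $\{0,\dots,N_i\}$. The function $g$ is non-increasing in each $X_i$ and takes values in $[0,1]$.

For each pair $u=(i,l)$ with $1\le l\le N_i$, introduce a \emph{switch} $y_u\in\{0,1\}$. The switches are independent, with
\[
p_u=P(y_u=0)=P(X_i=l\mid X_i\le l),\qquad q_u=1-p_u,\qquad r_u=p_u/q_u .
\]
Realise $X_i$ as the largest $l$ with $y_{(i,l)}=0$, or as $0$ if there is none. This gives $X$ its correct distribution, and
\begin{equation}\label{eq:bits}
\one\{X_i\le t\}=\prod_{l>t}y_{(i,l)} .
\end{equation}
As a function of the switches, $g$ is non-decreasing.

For a set $S$ of switches write $y^S=\prod_{u\in S}y_u$, and similarly $q^S$ and $r^S$. The functions
\[
\chi_S=\prod_{u\in S}\frac{y_u-q_u}{\sqrt{p_uq_u}}
\]
form an orthonormal basis. We write $\|\cdot\|$ for the $L^2$ norm, and define
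\[
\hat g(S)=\E(g\chi_S),\qquad \kappa(S)=\frac{\hat g(S)}{\sqrt{r^S}},\qquad b_u=\kappa(\{u\}),\qquad b(S)=\sum_{u\in S}b_u .
\]
Note that $\kappa(\emptyset)=\alpha$. The \emph{weight} of a family of sets is the sum of $\hat g(S)^2$ over the family. The total weight is $\E g^2\le1$. Finally, let $g^T$ be the function obtained from $g$ by setting the switches in $T$ to $0$.

\begin{lemma}\label{le:pos}
Let $|S\cup T|\le m$. Then
\begin{enumerate}
\item[(i)] $0\le\kappa(S\cup T)\le\kappa(S)$;
\item[(ii)] $\E(g\chi_S\chi_T)\ge0$;
\item[(iii)] if $S\cap T=\emptyset$, then $\E(g\chi_{S\cup T}\chi_T)\ge\E(g^T\chi_S)$;
\item[(iv)] $\|g-g^T\|^2\le b(T)$.
\end{enumerate}
Moreover, for every switch $u$,
\begin{equation}\label{eq:inf}
\E g^{\{u\}}=\alpha-b_u,\qquad \sum_{S\ni u}\hat g(S)^2\le\E\{g(y_u-q_u)\}=p_ub_u ,
\end{equation}
where the sum is over sets of all sizes.
\end{lemma}

\begin{proof}
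The switches in $S\cup T$ belong to at most $m$ causes. Apply \eqref{eq:mix} to those causes, substitute \eqref{eq:bits}, and average over the other switches. This gives
\begin{equation}\label{eq:sigma}
\E(g\mid y_u,\ u\in S\cup T)=\sum_{W\subseteq S\cup T}\sigma(W)\,\frac{y^W}{q^W},\qquad\sigma(W)\ge0 .
\end{equation}
Since $y_u/q_u=1+\sqrt{r_u}\,\chi_{\{u\}}$, we have $\kappa(S')=\sum_{W\supseteq S'}\sigma(W)$ for every $S'\subseteq S\cup T$. This proves (i).

Each expectation $\E(y^W\chi_S\chi_T)$ is a product over switches, and each factor is non-negative. This proves (ii). In (iii) the left side is $\E(g\chi_S\chi_T^2)$. The terms of \eqref{eq:sigma} with $W\cap T=\emptyset$ contribute exactly $\E(g^T\chi_S)$, and the others contribute non-negatively.

Next, $\E(g-g^T)$ is the sum of $\sigma(W)$ over the sets $W$ that meet $T$. This is at most $b(T)$, with equality if $T$ is a singleton. Since $0\le g-g^T\le1$, we obtain (iv) and the first part of \eqref{eq:inf}.

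Finally, let $D_u\in[0,1]$ be the increase in $g$ when $y_u$ goes from $0$ to $1$. Then
\[
\sum_{S\ni u}\hat g(S)^2=p_uq_u\E D_u^2\le p_uq_u\E D_u=\E\{g(y_u-q_u)\}=\sqrt{p_uq_ur_u}\,b_u=p_ub_u . \qedhere
\]
\end{proof}

\subsection{High orders carry little weight}

The number of switches may be arbitrarily large. The next bound depends only on the number of causes.

\begin{lemma}\label{le:order}
$\sum_S|S|\,\hat g(S)^2\le\max\{1,\,5\sqrt{n/m}\}$.
\end{lemma}

We shall twice use the following estimate. If $d$ is a positive integer and non-negative numbers $v_u$ have sum at most $d/6$, then
\begin{equation}\label{eq:tail}
\sum_{|S|>d}v^S\le\sum_{j>d}\frac{(d/6)^j}{j!}\le\sum_{j>d}(e/6)^j\le2^{-d}.
\end{equation}

\begin{proof}
By \eqref{eq:inf} it suffices to bound $I=\sum_u\E\{g(y_u-q_u)\}$. Put
\[
Z_i=\sum_l(y_{(i,l)}-q_{(i,l)}),\qquad \phi_i=\E(Z_i\mid X_i)=\sum_l(y_{(i,l)}-q_{(i,l)})\one\{X_i\le l\}.
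\]
The $\phi_i$ are independent with mean zero. At most one term of $\phi_i$ is negative, so $\phi_i\ge-1$. By \eqref{eq:bits} its terms are orthogonal, and the $l$th has second moment at most $p_{(i,l)}P(X_i\le l)=P(X_i=l)$. Hence $\E\phi_i^2\le1$.

Write $\phi_J=\prod_{i\in J}\phi_i$. Since $g$ is a function of $X$, we have $\E(g\phi_J)=\E(g\prod_{i\in J}Z_i)$. This is a non-negative combination of coefficients $\hat g(S)$ with $|S|=|J|$, so it is non-negative when $|J|\le m$. Also $\sum_i\E(g\phi_i)=I$.

For $0<t\le1$ the product $\prod_i(1+t\phi_i)$ is a probability density. Therefore
\[
1\ge\E\Big\{g\prod_i(1+t\phi_i)\Big\}\ge tI-\Big\|\sum_{|J|>m}t^{|J|}\phi_J\Big\| .
\]
If $m\ge n$ the last sum is empty, and $t=1$ gives $I\le1$. Otherwise take $t^2=m/(6n)$. The $\phi_J$ are orthogonal, so by \eqref{eq:tail} the norm is at most $1$. Then $I\le2/t\le5\sqrt{n/m}$.
\end{proof}

\subsection{Weak switches carry little weight}

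\begin{lemma}\label{le:weak}
Let $\ell\ge2$ and $d\ge1$ be integers with $2\ell d\le m$. The family $\mathcal F$ of non-empty sets $S$ with $|S|\le d$ and $b(S)\le\ell^{-3}$ has weight at most $9/\ell$.
\end{lemma}

\begin{proof}
Let $\omega$ be the weight of $\mathcal F$. We may assume $\omega\ge1/\ell$. Draw $S_1,\dots,S_\ell$ independently from the distribution $\pi(S)=\hat g(S)^2/\omega$ on $\mathcal F$. For $1\le j\le\ell$ put
\[
\pi_j(T)=P(S_1,\dots,S_j\text{ are pairwise disjoint, with union }T),\qquad
\Psi_j=\sum_T\sqrt{\pi_j(T)}\,\chi_T .
\]
Then $\|\Psi_j\|\le1$. Since $\hat g\ge0$ on $\mathcal F$, we have $\E(g\Psi_1)=\sqrt\omega$.

We need two facts about the $\pi_j$. By \eqref{eq:inf}, given $S_1$, the probability that $S_2$ meets it is at most $b(S_1)/\omega\le\ell^{-2}$. A union bound over pairs gives
\begin{equation}\label{eq:half}
\sum_T\pi_{\ell-1}(T)\ge\tfrac12 .
\end{equation}
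Next, let $S\in\mathcal F$ be disjoint from $T$. For each $j\le\ell$, consider the event that $S_j=S$ while the other draws are pairwise disjoint with union $T$. These $\ell$ events are mutually exclusive, because $S$ is non-empty. So
\begin{equation}\label{eq:exch}
\pi_\ell(S\cup T)\ge\ell\,\pi(S)\,\pi_{\ell-1}(T).
\end{equation}

Now expand $\E(g\Psi_\ell\Psi_{\ell-1})$, which is at most $1$ by the Cauchy--Schwarz inequality. Each term involves at most $2\ell d\le m$ switches, and so is non-negative by Lemma~\ref{le:pos}(ii). Keep only the terms indexed by pairs $(S\cup T,T)$, with $S\in\mathcal F$ disjoint from $T$. Using \eqref{eq:exch} and then Lemma~\ref{le:pos}(iii),
\[
1\ge\sqrt\ell\,\sum_T\pi_{\ell-1}(T)\sum_{S\in\mathcal F:\,S\cap T=\emptyset}\sqrt{\pi(S)}\;\E(g^T\chi_S).
\]
If $S$ meets $T$ then $\E(g^T\chi_S)=0$. So the inner sum equals $\E(g^T\Psi_1)$. Whenever $\pi_{\ell-1}(T)>0$ we have $b(T)\le\ell^{-2}$, and Lemma~\ref{le:pos}(iv) gives
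\[
\E(g^T\Psi_1)\ge\sqrt\omega-\|g-g^T\|\ge\sqrt\omega-1/\ell\ge0 .
\]
With \eqref{eq:half} this yields $\sqrt\omega\le2/\sqrt\ell+1/\ell\le3/\sqrt\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Put $d=\lfloor m/(2k)\rfloor$, so that $d\ge6k^{24}$ and $d\ge m/(4k)$. By Lemma~\ref{le:order} and \eqref{eq:m},
\begin{equation}\label{eq:high}
\sum_{|S|>d}\hat g(S)^2\le\max\{1/d,\ 20k\sqrt{n/m^3}\}\le k^{-1/2}.
\end{equation}
Call a switch \emph{weak} if $b_u\le k^{-12}$, and \emph{strong} otherwise. Let $\mathcal L$ be the family of non-empty sets of at most $d$ weak switches. Let $\mathcal H$ be the family of sets of at most $d$ strong switches, including the empty set.

\newpar\emph{Step 1: sets of weak switches.} Apply Lemma~\ref{le:weak} with $\ell=k^4$ and with $1$ in place of $d$. It gives $\sum_{u\text{ weak}}r_ub_u^2\le9k^{-4}$. By \eqref{eq:inf},
\[
\sum_{S\in\mathcal L}b(S)\,\hat g(S)^2\le\sum_{u\text{ weak}}p_ub_u^2\le9k^{-4}.
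\]
So the members of $\mathcal L$ with $b(S)>k^{-3}$ have weight at most $9/k$. The other members have weight at most $9/k$, by Lemma~\ref{le:weak} with $\ell=k$. Thus $\mathcal L$ has weight at most $18/k$.

\newpar\emph{Step 2: mixed sets.} Since $\sum_ur_ub_u^2\le1$, the strong switches satisfy $\sum r_u\le k^{24}\le d/6$. Put
\[
\psi=\sum_{W\in\mathcal H}\sqrt{r^W}\,\chi_W .
\]
This is the expansion of the probability density $\prod_{u\text{ strong}}(y_u/q_u)$, truncated at order $d$. By \eqref{eq:tail}, the omitted part has norm at most $2^{-d/2}\le k^{-1/2}$. Hence
\begin{equation}\label{eq:psi}
\E|\psi|\le1+k^{-1/2}.
\end{equation}
Let $g_*$ be the conditional expectation of $g\psi$ given the weak switches. Then $|g_*|\le2$. For $S\in\mathcal L$ and $W\in\mathcal H$, Lemma~\ref{le:pos}(i) gives $0\le\hat g(W\cup S)\le\sqrt{r^W}\hat g(S)$. Therefore
\[
\sum_{W\in\mathcal H}\hat g(W\cup S)^2\le\hat g(S)\sum_{W\in\mathcal H}\sqrt{r^W}\,\hat g(W\cup S)=\hat g(S)\,\E(g_*\chi_S).
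\]
Sum over $S\in\mathcal L$. By Step 1 and the Cauchy--Schwarz inequality, the result is at most $2\sqrt{18/k}\le9k^{-1/2}$. Every set outside $\mathcal H$ is either of this form $W\cup S$ or has more than $d$ members. Using \eqref{eq:det} and \eqref{eq:high}, we conclude that
\begin{equation}\label{eq:strong}
\sum_{W\in\mathcal H}r^W\kappa(W)^2\ge\alpha-11k^{-1/2}.
\end{equation}

\newpar\emph{Step 3: the disjunction.} By \eqref{eq:psi}, $\sum_{W\in\mathcal H}r^W\kappa(W)=\E(g\psi)\le1+k^{-1/2}$. Multiply by $\alpha$ and subtract \eqref{eq:strong}. With $\delta=12k^{-1/2}$ this gives
\begin{equation}\label{eq:defect}
\sum_{W\in\mathcal H}r^W\kappa(W)\{\alpha-\kappa(W)\}\le\delta .
\end{equation}
Every term is non-negative, by Lemma~\ref{le:pos}(i).

The constant disjunction $1$ differs from $Y$ with probability $\alpha$, so $\alpha>0$. Let $B$ be the set of strong switches with $b_u\ge\alpha/2$. Setting $y_{(i,l)}=0$ replaces $X_i$ by $\max(X_i,l)$. So by \eqref{eq:inf}, $b_{(i,l)}$ is non-decreasing in $l$. It follows from \eqref{eq:bits} that $h=1-y^B$ is a disjunction of the original causes, constant on bands. We bound its two kinds of error.

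First, by \eqref{eq:inf} and the singleton terms of \eqref{eq:defect},
\[
P(Y=0,h=1)=\E\{g(1-y^B)\}\le\sum_{u\in B}p_u(\alpha-b_u)\le\frac2\alpha\sum_{u\in B}r_ub_u(\alpha-b_u)\le\frac{2\delta}\alpha .
\]

Second, if $W\in\mathcal H$ is not contained in $B$, then $\kappa(W)<\alpha/2$. So $\hat g(W)^2$ is at most the corresponding term of \eqref{eq:defect}. By \eqref{eq:strong}, the subsets of $B$ therefore have weight at least $\alpha-2\delta$. This weight equals $\E g_B^2$, where $g_B=\E(g\mid y_u,\ u\in B)$. By monotonicity, the largest value of $g_B$ is $\gamma=\E(g\mid y^B=1)$. Hence $\alpha-2\delta\le\gamma\alpha$, and
\[
P(Y=1,h=0)\le1-\gamma\le\frac{2\delta}\alpha .
\]

So either $h$ or the constant $1$ differs from $Y$ with probability at most
\[
\min(\alpha,\,4\delta/\alpha)\le2\sqrt\delta<7k^{-1/4}\le\varepsilon .
\]
This contradicts the hypothesis of the theorem. \qed

\newpar{\bf Remark 1:} Determinism was used only in \eqref{eq:det}, and approximate determinism is enough. Suppose that the causes are independent, that $P(Y=1\mid X)$ is non-decreasing, and that $\rho=\E\,\mathrm{var}(Y\mid X)$. If no contrast of size at most $m$ is positive, the same proof gives a disjunction with
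\[
P\{Y\ne h(X)\}\le2\,(\rho+12k^{-1/2})^{1/2}.
\]

\section{Optimality of the exponent}\label{sec:lower}

We now construct a mechanism in which coaction is pervasive, and yet cannot be established within any set of somewhat fewer than $n^{1/3}$ causes.

\begin{theorem}\label{th:lower}
Fix $0<\mu_0<1$. There is $c>0$ such that, for all large $n$, some non-decreasing function $Y=f(X)$ of $n$ independent fair binary causes has the following properties.
\begin{enumerate}
\item[(a)] Its prevalence is $\mu_0+o(1)$, and it differs from every disjunction with probability at least $\min\{\mu_0,(1-\mu_0)/2\}-o(1)$.
\item[(b)] $Y=0$ whenever fewer than $n/2-n^{2/3}$ of the causes are present.
\item[(c)] For every set $J$ of at most $cn^{1/3}/\log n$ causes, the joint distribution of $(X_J,Y)$ is also generated by a mechanism in which no two members of $J$ coact. This mechanism has its own unobserved causes, and satisfies the core conditions.
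\end{enumerate}
\end{theorem}

By (c), a test for coaction within $J$ that uses data on $(X_J,Y)$, and is valid under the core conditions, has power at most its level at every sample size.

\begin{proof}
All estimates are for large $n$. Put $\alpha=1-\mu_0$ and $y_i=1-X_i$, and identify $y$ with the set $\{i:y_i=1\}$. Choose $0<c_0\le1$ with $\alpha\exp(8c_0^{3/2})\le1-\mu_0/2$. Set
\[
w=\lfloor c_0n^{1/3}\rfloor,\qquad L=\sqrt{nw},\qquad\beta=\frac{4w}n,\qquad m=\Big\lfloor\frac w{10\log n}\Big\rfloor ,
\]
\[
\Phi(j)=\frac\alpha2\big\{e^{\beta(j-n/2)}+e^{2\beta(j-n/2)}\big\}.
\]
Note that $(2n)^m\le e^{w/9}$, and that $\beta m$ and $\beta^2n$ tend to zero. It suffices to prove (c) for $|J|=m$.

\newpar\emph{The mechanism.} Call an integer $j$ \emph{central} if $|j-n/2|\le L$. For central $j$ we have $\Phi(j)\le1-\mu_0/2$, and we put
\[
\Lambda(j)=-\log\{1-\Phi(j)\}\le\Lambda_0:=\log(2/\mu_0),\qquad\theta(j)=\Lambda(j)\Big/\binom jw .
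\]
The function $\theta$ is non-decreasing on the central range. Indeed, convexity of $-\log(1-x)$ gives $\Lambda(j+1)/\Lambda(j)\ge\Phi(j+1)/\Phi(j)\ge e^\beta$. On the other hand, the binomial coefficient grows by the factor $1+w/(j+1-w)\le1+\beta$.

Attach an independent standard exponential variable $E_T$ to each set $T$ of $w$ causes. Put $g(y)=0$ if $|y|<n/2-L$, and $g(y)=1$ if $|y|>n/2+L$. For central $|y|$, put $g(y)=1$ just when $E_T\le\theta(|y|)$ for some $T\subseteq y$. For every realisation of the $E_T$, the function $g$ is non-decreasing in $y$. So $f=1-g$ is non-decreasing in $X$, and it satisfies (b). For central $|y|$, the mean of $g(y)$ over the $E_T$ is $\Phi(|y|)$.

\newpar\emph{Choice of a realisation.} Let $Q$ be a stratum that fixes $m$ causes, and let $\E_Q$ denote averaging over $y$ in $Q$. By Hoeffding's inequality, $|y|$ is non-central with probability at most $2e^{-w}$ in $Q$. Also $\E_Q\Phi(|y|)^2\le2$. By the Cauchy--Schwarz inequality, the mean of $\E_Qg$ is within $4e^{-w/2}$ of $\E_Q\Phi(|y|)$.

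For central $|y|$ and $|y'|$, let $\nu=\binom{|y\cap y'|}w\min\{\theta(|y|),\theta(|y'|)\}$. Then
\[
\mathrm{cov}\{g(y),g(y')\}=P\{g(y)=g(y')=0\}\,(1-e^{-\nu})\le\nu\le\Lambda_0\Big(\frac{|y\cap y'|}{|y|}\Big)^w .
\]
For other pairs the covariance is zero. Let $y$ and $y'$ be drawn independently from $Q$. Then $|y\cap y'|\le0.27n$ except with probability at most $e^{-w}$, while every central $|y|$ exceeds $0.45n$. Since $0.6<e^{-1/2}$, the variance of $\E_Qg$ is at most $(\Lambda_0+1)e^{-w/2}$.

By Chebyshev's inequality, $\E_Qg$ deviates from its mean by more than $e^{-w/8}$ with probability at most $(\Lambda_0+1)e^{-w/4}$. There are at most $(2n)^m\le e^{w/9}$ strata. So we can fix a realisation for which
\begin{equation}\label{eq:close}
|\E_Qg-\E_Q\Phi(|y|)|\le2e^{-w/8}\quad\text{for every }Q .
\end{equation}

In particular $P(Y=0\mid Q)=\alpha+o(1)$, uniformly in $Q$. A non-constant disjunction equals $1$ whenever a certain $X_i=1$, and so it errs with probability at least $\alpha/2-o(1)$. The two constants err with probabilities $\mu_0+o(1)$ and $\alpha+o(1)$. This proves (a).

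\newpar\emph{The margins.} Let $|J|=m$, and write $\E(g\mid y_J)=\sum_{W\subseteq J}c_Wy^W$. In the corresponding expansion of $\E\{\Phi(|y|)\mid y_J\}$, the coefficient of a set of size $a$ is
\[
\bar c_a=\gamma_1\xi_1^a+\gamma_2\xi_2^a,\qquad\xi_j=e^{j\beta}-1,\qquad\gamma_j=\frac\alpha2e^{-j\beta m/2}\cosh^{n-m}(j\beta/2).
\]
Here $\gamma_j\to\alpha/2$, $\xi_1\ge1/n$ and $2\le\xi_2/\xi_1\le3$. So for $a\le m$ we have $\bar c_a\ge\frac\alpha2n^{-m}$, and
\[
\frac{\bar c_a\bar c_{a+2}}{\bar c_{a+1}^2}-1=\frac{\gamma_1\gamma_2(\xi_1\xi_2)^a(\xi_2-\xi_1)^2}{\bar c_{a+1}^2}\ge\frac{3^{-m}}{20}.
\]
By \eqref{eq:close} and M\"obius inversion, $|c_W-\bar c_{|W|}|\le2^{m+1}e^{-w/8}$. The relative error is thus at most $(4/\alpha)e^{-w/72}=o(3^{-m})$. It follows that every $c_W$ is positive, and that
\[
c_W\,c_{W\cup\{i,j\}}\ge c_{W\cup\{i\}}\,c_{W\cup\{j\}}\qquad\text{for distinct }i,j\in J\setminus W .
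\]
So $(c_W)$ is log-supermodular. Its sum $z$ is at most $1$, being a value of $\E(g\mid y_J)$.

Let $\mathbf W$ be a random set with distribution $c_W/z$. Margins of a log-supermodular distribution are log-supermodular \cite{KR80}. Hence the conditional probability that $i\in\mathbf W$ is non-decreasing in the membership indicators of the earlier elements of $J$. Sampling these indicators in turn expresses $\mathbf W$ as a non-decreasing function of independent uniform variables. Let $V_0$ be a further independent binary variable with $P(V_0=0)=z$, and put
\[
Y^*=V_0\vee\bigvee_{i\in\mathbf W}X_i .
\]
This mechanism satisfies the core conditions, and in each context it is a disjunction of the causes in $J$. Also $P(Y^*=0\mid y_J)=\sum_Wc_Wy^W$. This proves (c).
\end{proof}

\section{Superadditivity for rare outcomes}\label{sec:pair}

A positive contrast with many factors does not say which two of them coact. A two-factor contrast does. For rare outcomes, such contrasts detect every departure from a disjunction, however improbable, using a small fraction of the causes.

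\begin{theorem}\label{th:pair}
Assume the core conditions, with all causes categorical. Let $3\le m\le n$ and $K=n/(m-2)$, and suppose that $10K\mu\le e^{-K}$. Then some two causes coact if and only if some two-factor contrast of size at most $m$ is positive.
\end{theorem}

We use two standard inequalities \cite[Chapters 3 and 4]{BLM13}. Let a binary function of independent variables have mean $G$, and let $G_i$ be its conditional mean given all the variables but the $i$th. The Efron--Stein inequality and the subadditivity of entropy state that
\begin{equation}\label{eq:tensor}
G(1-G)\le\sum_i\E\{G_i(1-G_i)\},\qquad G\log\frac1G\le\sum_i\E\Big(G_i\log\frac1{G_i}\Big).
\end{equation}

\begin{proof}
One direction is Proposition~\ref{pr:test}(a). For the other, suppose that no two-factor contrast of size at most $m$ is positive. We show that $f$ is a disjunction.

Number the levels of each cause from $0$. An \emph{increment} $D$ of cause $i$ is the increase in $f$ between two given levels of $X_i$, regarded as a function of the other causes. Our supposition says that
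\begin{equation}\label{eq:dim}
\E(D\mid x_C)\text{ is non-increasing in }x_C,\quad\text{if }i\notin C\text{ and }|C|\le m-1 .
\end{equation}

\newpar\emph{Step 1: each level is nearly harmless or nearly sufficient.} For a vector $t$ of levels let $R(t)=\E f(X\vee t)$, where $\vee$ is the coordinatewise maximum. Let $d_i(t)$ be the fall in this expectation when $X_i$ is replaced by $0$.

Set any $m$ causes to $0$, and restore their natural values one at a time. By \eqref{eq:dim}, restoring cause $i$ raises the risk by at least $d_i(0)$. The total rise is at most $\mu$. Averaging over the choice of causes gives $\sum_id_i(0)\le K\mu$.

Let $t$ have at most $m-1$ non-zero entries. Then $d_i(t)\le d_i(0)$, by \eqref{eq:dim} and monotonicity. For the function $f(X\vee t)$, the $i$th term in the first inequality of \eqref{eq:tensor} is at most $d_i(t)$. Hence $R(t)\{1-R(t)\}\le K\mu\le1/10$, and so
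\begin{equation}\label{eq:gap}
\text{either}\quad R(t)\le2K\mu\le\tfrac15\quad\text{or}\quad R(t)\ge\tfrac45 .
\end{equation}

Let $\mathbf e_i$ be the $i$th unit vector. Call level $l$ of cause $i$ \emph{major} if $R(l\mathbf e_i)\ge4/5$, and \emph{minor} otherwise. Level $0$ is minor. Let $\tau_i$ be the highest minor level, and put $\lambda_i=P(X_i>\tau_i)$. If $\lambda_i>0$, the risk given $X_i>\tau_i$ is at least $4/5$, while the risk given $X_i=0$ is at most $\mu\le1/10$. So $d_i(0)\ge0.7\lambda_i$, and
\begin{equation}\label{eq:lambda}
\sum_i\lambda_i\le\tfrac17 .
\end{equation}

Let $\tau_S$ agree with $\tau$ on $S$ and vanish elsewhere. For sets of at most $m-1$ causes, \eqref{eq:dim} shows that adding $i$ to $S$ raises $R(\tau_S)$ by at most $R(\tau_i\mathbf e_i)\le1/5$. Such a step cannot cross the gap in \eqref{eq:gap}. By induction,
\begin{equation}\label{eq:low}
R(\tau_S)\le2K\mu\qquad\text{whenever }|S|\le m-1 .
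\end{equation}

\newpar\emph{Step 2: excluding the major levels.} Let $\E'$ denote expectation given $X\le\tau$. The causes remain independent under this conditioning. Let $D$ be an increment of cause $i$, let $i\notin C$ with $|C|\le m-2$, and let $x_C$ consist of minor levels. For $j\notin C\cup\{i\}$, \eqref{eq:dim} gives
\[
\E(D\one\{X_j>\tau_j\}\mid x_C)\le\lambda_j\,\E(D\mid x_C).
\]
Put $\zeta=\prod_{j\notin C\cup\{i\}}(1-\lambda_j)$. Summing over $j$ and using \eqref{eq:lambda},
\begin{equation}\label{eq:sand}
\tfrac67\,\E(D\mid x_C)\le\zeta\,\E'(D\mid x_C)\le\E(D\mid x_C).
\end{equation}
Together with \eqref{eq:dim}, this shows that
\begin{equation}\label{eq:dim2}
\E'(D\mid x_C)\le\tfrac76\,\E'(D\mid\tilde x_C)\qquad\text{whenever }\tilde x_C\le x_C .
\end{equation}

\newpar\emph{Step 3: minor levels never produce the outcome.} Let $G(S)$ be the risk under $\E'$ when each cause $i\in S$ is fixed at $\tau_i$. Build a set $S$ of $m-2$ causes greedily, adding at each stage the cause that raises this risk most. Write $G=G(S)$.

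Take $i\notin S$. By \eqref{eq:dim2}, the gain from fixing $X_i=\tau_i$ in addition is at most $7/6$ times each of the greedy gains. So it is at most $\frac76G/(m-2)$, and these gains sum over $i$ to at most $\frac76KG$.

Again by \eqref{eq:dim2}, the loss from fixing $X_i=0$ instead is at most $7/6$ times the corresponding loss when $S$ is empty. Repeat the restoration argument of Step 1, with $m-1$ causes and with \eqref{eq:dim2} in place of \eqref{eq:dim}. It shows that the latter losses sum to at most $\frac76KG(\emptyset)\le\frac76KG$.

With $S$ fixed, the gain plus the loss for cause $i$ is the probability that $f$ is non-constant over the minor levels of $X_i$. These probabilities therefore sum to at most $(\frac76+\frac{49}{36})KG\le eKG$. Since $x\log(1/x)\le1/e$, with value zero at $0$ and $1$, the second inequality of \eqref{eq:tensor} gives $G\log(1/G)\le KG$. So $G=0$ or $G\ge e^{-K}$. But \eqref{eq:low} gives $G\le R(\tau_S)\le e^{-K}/5$. Hence $G=0$, and $f(\tau)=0$.

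\newpar\emph{Step 4: major levels are sufficient.} Let $D$ be an increment between two minor levels. By Step 3, $\E'D=0$. By \eqref{eq:sand} with $C$ empty, $D$ vanishes identically. So $f$ does not distinguish between the minor levels of any cause. Suppose that $f(l\mathbf e_i)=0$ for some major level $l$. Then $f(X\vee l\mathbf e_i)=0$ whenever $X\le\tau$, so $R(l\mathbf e_i)\le1/7$ by \eqref{eq:lambda}. This contradicts the definition of a major level. Thus $f(x)=1$ just when some $x_i>\tau_i$.
\end{proof}

\newpar{\bf Remark 2:} For categorical causes, any coaction gives a positive two-factor contrast of size $n$. Combining this with the theorem, size $3+(1+o(1))\,n/\log(1/\mu)$ suffices as $\mu\to0$, uniformly in $n$. For example, at prevalence $10^{-4}$ it is enough to stratify on $\lceil n/5\rceil$ suitably chosen causes.

\section{Examples}\label{sec:ex}

\noindent{\bf Example (Two hits):} Let each of $n$ binary causes be present with probability $p=2/n$, and let $Y=1$ when at least two are present. The disjunction of $xn/2$ of the causes errs with limiting probability $e^{-x}+(2x-3)e^{-2}$, which exceeds $1/5$ for all $x\in[0,2]$. The constant $1$ errs with limiting probability $3e^{-2}$. So the mechanism is far from every disjunction.

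Consider a two-factor contrast that leaves $N$ causes unobserved. If the stratum has some cause present, the contrast is at most zero. Otherwise it equals $(1-p)^N-Np(1-p)^{N-1}$, which is negative for $N\ge n/2$. Superadditivity therefore appears only after more than half of the causes have been observed. Yet the unstratified contrast of any four causes tends to $4e^{-2}-3e^{-2}>0$. Thus Theorem~\ref{th:upper} would be false with two-factor contrasts alone, and Theorem~\ref{th:pair} needs some restriction on prevalence.

\newpar{\bf Example (A nominated pair):} With fair binary causes, let
\[
Y=(A\wedge B)\vee\{(A\vee B)\wedge(Z_1\vee\dots\vee Z_{n-2})\}.
\]
Here $A$ and $B$ coact. In any stratum, their contrast is the probability that no $Z_j$ is present, less the probability that some $Z_j$ is present. It is positive only if every $Z_j$ is observed to be absent. So the superadditivity of a particular pair can stay hidden to the very end.

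\newpar{\bf Example (Parity):} Let $Y$ be the parity of $n$ fair binary causes. Every contrast of size less than $n$ vanishes. So monotonicity cannot be dropped from Theorem~\ref{th:upper}.

\section{Relations with previous work}\label{sec:prev}

The sufficient cause model is due to Rothman \cite{Ro76}. Empirical conditions for interaction among nominated factors are given in \cite{VR08,VR12,Ra13}, and for continuous factors in \cite{BD13,BD16}. Those results pass from a property of the risks to a property of the mechanism, for a given set of observed variables. Theorems~\ref{th:upper} and \ref{th:pair} go in the opposite direction. We know of no earlier bound on the number of causes that must be observed. The question is prompted by the division of a real context into observed and unobserved parts in \cite{BD13}. In genetics, \cite{HGV08,Zu12} show that interacting mechanisms can leave only weak statistical traces. Theorem~\ref{th:lower} gives an exact form of this phenomenon, and Theorem~\ref{th:upper} sets its limit.

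The alternating sign conditions of Proposition~\ref{pr:test} are those of Choquet \cite{Ch54}. For binary factors they characterise coverage functions \cite{CH15}. We claim no novelty for that proposition.

Several of our tools come from the analysis of Boolean functions \cite{OD14}. The variance of a monotone function of $n$ independent binary variables is known to concentrate on orders $O(\sqrt n)$ \cite{BT96}. Lemma~\ref{le:order} improves this under the sign conditions, by the classical device of a Riesz product. Lemma~\ref{le:weak} adapts the familiar idea that non-negative Fourier coefficients force moments to grow. Its point is to need the signs at low orders only, and to allow arbitrarily biased switches. Theorem~\ref{th:upper} resembles the theorem of \cite{FKN02}, in that information about low orders forces a Boolean function to be simple. That theorem assumes that the low orders carry almost all the variance, whereas we assume only signs. The construction in Section~\ref{sec:lower} modifies Talagrand's random monotone function \cite{Ta96}, by letting the threshold vary so as to obtain a prescribed mean.

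\section{Discussion}

For an outcome determined by independent monotone causes, appreciable coaction must become demonstrable while all but a vanishing fraction of the causes are still unobserved. This says more than that a cause of incomplete penetrance must cooperate with something. It places the coaction among observed variables, by means of a contrast whose interpretation does not depend on the internal structure of the unobserved context.

The result also gives empirical content to deep determinism. A stochastic mechanism can be free of positive contrasts at every size and still be far from any disjunction; the noisy-OR null hypothesis of \cite{BD16} is an example. Under the core conditions, a deterministic mechanism that stays a fixed distance from the disjunctions needs at least of order $m^3$ causes to share this property up to a large size $m$. Of order $(m\log m)^3$ causes are enough.

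Our results are about population risks. The positive contrast may be very small and its stratum very rare, so no practical sample size is implied. Every cause must be a candidate for observation. The constants in \eqref{eq:m} are large, and we have not tried to optimise them. We have not closed the factor of $\log n$ between Theorems~\ref{th:upper} and \ref{th:lower}, nor shown that the bound of Theorem~\ref{th:pair} is sharp.

\end{document}
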